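# An Elementary Proof of the Phase Transition in Spectral Community Detection of Large Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hero described a phase transition in spectral clustering when two arbitrary communities are joined by random edges and corrupted by Erdős–Rényi noise. We give an elementary proof in their regime of fixed edge probabilities and comparable community sizes. When the external edge probability stays a fixed distance below a critical value, the rescaled Fiedler vector converges entrywise to the community labels. When it stays a fixed distance above, the sum of the unit Fiedler vector over each community tends to zero. Both limits are almost sure. The critical value is explicit, and the upper and lower bounds of Chen and Hero follow by inspection. The only concentration inequality used is Hoeffding's.

## I. Introduction

The task of community detection is to recover groups of nodes from the edges of a graph. Take an undirected graph on $n$ nodes with adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ and Laplacian $L=D-A$. Write $\mathbf 1$ for an all-one vector and $\|\cdot\|$ for the Euclidean or operator norm. The second smallest eigenvalue of $L$, its algebraic connectivity, is

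$$\lambda_2(L)=\min_{\|x\|=1,\ \mathbf 1^Tx=0}x^TLx. \tag{1}$$

Any minimizer is called a Fiedler vector. The spectral method has three steps:

1. Form $L$ from the observed graph.
2. Find a Fiedler vector $y$.
3. Split the entries of $y$ into two clusters by K-means.

Chen and Hero [1] analyzed this method for two arbitrary communities, with external edges of probability $p$ and noisy edges of probability $q$. Their main result is a transition at a critical value $p^*$. Below it, $y$ is asymptotically constant on each community, with opposite signs. Above it, the sum of $y$ over each community tends to zero. They place $p^*$ between two bounds that agree when the communities have equal size.

We prove this result for fixed $p,q$ and comparable community sizes, taking the eigenvector limits with $p$ bounded away from $p^*$. The mean Laplacian can be diagonalized by hand, and $p^*$ is the point where two of its eigenvalues cross. One scalar tail bound, applied to three finite lists of vectors, transfers the transition to $L$. Theorem 1 in Sec. IV collects the conclusions. In Sec. V we deduce that an optimal K-means partition is eventually exact below the threshold, and misclassifies a positive fraction of the nodes above it.

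## II. Network Model and Related Works

The communities $V_1,V_2$ have sizes $n_1+n_2=n$, with $n\to\infty$ and $n_1/n_2\to c\in(0,\infty)$. Fix $p,q\in[0,1]$. As in [1], the observed adjacency matrix is

$$A=\begin{bmatrix}A_{S_1}&C_S\\ C_S^T&A_{S_2}\end{bmatrix}+A_N. \tag{2}$$

Here $A_{S_1},A_{S_2}$ are adjacency matrices of arbitrary simple graphs, $C_S$ has independent Bernoulli($p$) entries, and $A_N$ is an independent Erdős–Rényi graph with edge probability $q$. All entries of $A$ therefore lie in $[0,2]$. Its upper right block $C$ has i.i.d. entries with mean $t=p+q$. Let $L_i$ be the Laplacian of the observed graph on $V_i$, noise included, and let $y_i$ be the restriction of $y$ to $V_i$.

We condition on $L_1,L_2$ and treat them as non-random. Every failure probability used to prove Theorem 1 is bounded, uniformly in $L_1,L_2$, by a sequence summable in $n$. By the Borel–Cantelli lemma, the corresponding estimates hold almost surely for all large $n$, however the networks of different sizes are coupled. All asymptotic notation has this meaning.

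The argument in [1] builds on the noiseless analysis in [2], which was later extended to several clusters [3]. It combines Lagrange multipliers, Latała's norm bound, Talagrand's inequality and a singular vector theorem of Benaych-Georges and Nadakuditi. It then bounds $p^*$ through two further optimization problems. We need none of these. We also justify a limit that [1] takes directly from convergence of the normalized external degrees. Convergence of those degrees does not by itself control their inner product with $y$, and Lemma 2 supplies that control.

Several ideas used here are known. For deterministic all-to-all coupling, the eigenvalue crossing was computed for identical networks in [4] and for networks of equal size in [5]. A perturbative treatment allowing unequal sizes appears in [6]. Our Euclidean estimate of $y$ is the usual Davis–Kahan argument [7]. Entrywise estimates based on $(D-\lambda_2I)y=Ay$ are used by Deng, Ling and Strohmer [8] and by Bhaskara et al. [9]. The latter prove exact recovery for arbitrary communities of equal size, under degree and gap conditions with unspecified constant factors.

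Above the threshold, the standard perturbation estimate gives only $\mathbf 1^Ty_i=O(1)$. To reach the limit zero stated in [1], we use Maurey's sampling argument [10] together with the observation that extreme degrees govern the edge of a random Laplacian spectrum (see Bandeira [11]). Discretizing the eigenvalue before a union bound is a standard device in eigenvector delocalization [12].

## III. Phase Transition Analysis

Write $\lambda=\lambda_2(L)$. Testing (1) with the normalization of $e_j-\mathbf 1/n$ gives Fiedler's bound [13]:

$$\lambda\le \frac{n}{n-1}\,d_j\le d_j+2\le 2n\qquad\text{for every node }j. \tag{3}$$

The same argument shows that every internal degree in $V_i$ is at least $\lambda_2(L_i)-2$.

**The mean Laplacian.** Let bars denote the quantities obtained by replacing each entry of $C$ by $t$. Then

$$\bar L=\bar D-\bar A=\begin{bmatrix}L_1+n_2tI&-t\mathbf 1\mathbf 1^T\\ -t\mathbf 1\mathbf 1^T&L_2+n_1tI\end{bmatrix}.$$

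Let $\chi$ be the indicator vector of $V_1$, and put

$$\theta=\sqrt{\frac{n}{n_1n_2}},\qquad u=\theta\Big(\chi-\frac{n_1}{n}\mathbf 1\Big).$$

The unit vector $u$ equals $\sqrt{n_2/(nn_1)}$ on $V_1$ and $-\sqrt{n_1/(nn_2)}$ on $V_2$. It is orthogonal to $\mathbf 1$ and satisfies $\bar Lu=nt\,u$.

The space $\mathcal S=\{\mathbf 1,u\}^\perp$ consists of the vectors that sum to zero on each community. The off-diagonal blocks of $\bar L$ annihilate these vectors, so the smallest eigenvalue of $\bar L$ on $\mathcal S$ is

$$\beta=\min\{\lambda_2(L_1)+n_2t,\ \lambda_2(L_2)+n_1t\}.$$

Since $\beta-nt=\min_i n_i\big(\lambda_2(L_i)/n_i-t\big)$, the eigenvalues $nt$ and $\beta$ cross at

$$p^*=\min\Big\{\frac{\lambda_2(L_1)}{n_1},\frac{\lambda_2(L_2)}{n_2}\Big\}-q. \tag{4}$$

More precisely, $\beta-nt$ has the sign of $p^*-p$, and

$$|\beta-nt|\ge\min\{n_1,n_2\}\,|p^*-p|. \tag{5}$$

**The fluctuations.** Put

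$$W=A-\bar A,\qquad \delta=W\mathbf 1,\qquad E=L-\bar L=\operatorname{diag}(\delta)-W.$$

The matrix $W$ is symmetric with zero diagonal. Its entries above the diagonal are independent and centered, and each is confined to an interval of length 2. For such variables $X_l$, Hoeffding's inequality [14] states that $\mathbb P(|\sum a_lX_l|>s)\le2\exp(-s^2/(2\sum a_l^2))$.

**Lemma 1.** *Fix a non-random list of at most $N$ pairs of vectors $(x,z)$, where $N\ge n$. With probability at least $1-2n^{-3}$, every pair satisfies*

$$|x^TWz|\le4\sqrt{\log N}\,\|x\|\,\|z\|.$$

*Proof.* We have $x^TWz=\sum_{i<j}(x_iz_j+x_jz_i)W_{ij}$, and the squared coefficients sum to at most $2\|x\|^2\|z\|^2$. So each pair fails with probability at most $2N^{-4}$. ∎

The first list consists of the $n$ pairs $(e_j,\mathbf 1)$. The second consists of the pairs $(x,x)$ with $x$ in a $1/4$-net of the unit sphere. The net can be chosen with at most $9^n$ points, and $\|W\|$ is at most twice the maximum of $|x^TWx|$ over it [15, Lemmas 5.2 and 5.4]. Hence

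$$\|\delta\|_\infty\le4\sqrt{n\log n},\qquad \|W\|\le12\sqrt n,\qquad \|\delta\|\le12n. \tag{6}$$

In particular $\|E\|=O(\sqrt{n\log n})$. Comparing (1) for $L$ and $\bar L$ gives

$$\lambda=\min\{nt,\beta\}+O(\sqrt{n\log n}). \tag{7}$$

**The community sums.** Let $J$ be the diagonal matrix equal to $1$ on $V_1$ and $-1$ on $V_2$, and put $g=J\delta$. Since $W$ vanishes inside the communities, $E\chi=g$, and so $Eu=\theta g$. Also $u^Ty=\theta\,\mathbf 1^Ty_1$. Multiplying $Ly=\lambda y$ by $u^T$ therefore gives the exact identity

$$(\lambda-nt)\,\mathbf 1^Ty_1=g^Ty. \tag{8}$$

The right side is small because $y$ is essentially determined by a list too short to correlate with $g$.

**Lemma 2.** *Almost surely, $g^Ty=o(n)$ for every choice of Fiedler vectors.*

*Proof.* If the entries of $C$ have variance zero, then $g=0$. Assume that their variance is positive.

*Step 1: $\lambda$ lies far below most mean degrees.* Let $B$ be a non-random set of $\lceil\sqrt n\rceil$ nodes with the smallest mean degrees $\bar d_j$. At least half of them lie in one community, and their $\delta_j$ are independent. For each fixed $b$, the central limit theorem gives $\rho\in(0,1)$ such that $\mathbb P(\delta_j\le-b\sqrt n)\ge\rho$ for large $n$. Since $(1-\rho)^{\sqrt n/2}$ is summable, $\min_{j\in B}\delta_j/\sqrt n\to-\infty$ almost surely.

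Let $k=\lceil\lambda\rceil\in\{0,\dots,2n\}$. For $i\notin B$ and $j\in B$, (3) gives $\bar d_i-k\ge\bar d_j-d_j-3=-\delta_j-3$. Thus

$$\min_{i\notin B}\,(\bar d_i-k)/\sqrt n\to\infty. \tag{9}$$

*Step 2: approximate $y$ by sampling.* The eigenvalue equation reads

$$(\bar D-kI)y=v+Wy+(\lambda-k)y,\qquad v=\sum_jy_j\bar Ae_j-\sum_j\delta_jy_je_j. \tag{10}$$

The $4n$ vectors $\pm e_j$ and $\pm\bar Ae_j/(2\sqrt n)$ have norm at most 1. Their convex hull contains $v/(14n)$, because

$$2\sqrt n\sum_j|y_j|+\sum_j|\delta_jy_j|\le2n+\|\delta\|\le14n.$$

Fix $\varepsilon\in(0,1)$ and put $m=\lceil\varepsilon n\rceil$. Holding the graph fixed, draw $m$ of these vectors independently from a distribution with mean $v/(14n)$. Their average has mean squared error at most $1/m$. Some such average, multiplied by $14n$, is therefore a vector $\hat v$ with $\|v-\hat v\|\le14n/\sqrt m=O(\sqrt n)$.

Define $x_i=\hat v_i/(\bar d_i-k)$ for $i\notin B$, and $x_i=0$ for $i\in B$. Let $y'$ be $y$ with its entries in $B$ set to zero. By (6) and (10), $\|(\bar D-kI)y-\hat v\|=O(\sqrt n)$. Then (9) gives $\|y'-x\|\to0$, and in particular $\|x\|\le1+o(1)$.

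*Step 3: count.* The vector $x$ is determined by $k$ and a multiset of $m$ out of $4n$ non-random vectors. So it belongs to a non-random list of length at most

$$N=(2n+1)\binom{5n}{m}\le(2n+1)(5en/m)^m.$$

Since $g^Tx=(Jx)^TW\mathbf 1$, we may apply Lemma 1 to the pairs $(Jx,\mathbf 1)$ from this list. We obtain

$$|g^Ty|\le\|\delta\|_\infty\sqrt{|B|}+\|\delta\|\,\|y'-x\|+4\sqrt{n\log N}\,\|x\|.$$

The first two terms are $o(n)$ by (6). Hence $\limsup|g^Ty|/n\le4\sqrt{\varepsilon\log(5e/\varepsilon)}$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

Combining (8) with Lemma 2 yields the relation behind the dichotomy of [1], for every $p$:

$$\Big(\frac{\lambda}{n}-t\Big)\mathbf 1^Ty_1\to0\quad\text{almost surely.} \tag{11}$$

Fix $\eta>0$ and consider the two sides of the threshold.

**Case 1: $p\le p^*-\eta$.** By (5) and (7), $\lambda-nt=O(\sqrt{n\log n})$ and $\beta-\lambda=\Omega(n)$. Choose the sign of $y$ so that $y=\alpha u+w$ with $\alpha\ge0$ and $w\in\mathcal S$. Then

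$$(\beta-\lambda)\|w\|^2\le w^T(\bar L-\lambda I)y=-w^TEy\le\|w\|\,\|E\|.$$

The error $r=y-u$ satisfies $\|r\|^2=2(1-\alpha)\le2\|w\|^2$, so $\|r\|=O(\sqrt{(\log n)/n})$.

For its entries, use

$$(D-\lambda I)r=Ar+(\lambda-nt)u-\theta g.$$

The rows of $A$ have norm at most $2\sqrt n$. With (6), this makes every entry on the right $O(\sqrt{\log n})$. On the left, the bound on internal degrees after (3) gives $d_j-\lambda\ge\beta-\lambda-2-\|\delta\|_\infty=\Omega(n)$. Therefore

$$\|y-u\|_\infty=O\big(\sqrt{\log n}/n\big). \tag{12}$$

**Case 2: $p\ge p^*+\eta$.** By (5) and (7), $t-\lambda/n$ is bounded away from zero. So (11) gives

$$\mathbf 1^Ty_1=-\mathbf 1^Ty_2\to0. \tag{13}$$

## IV. Upper and Lower Bounds on the Critical Value

Put $\ell=\min\{\lambda_2(L_1),\lambda_2(L_2)\}$, so that $2\ell=\lambda_2(L_1)+\lambda_2(L_2)-|\lambda_2(L_1)-\lambda_2(L_2)|$. The bounds of [1] are

$$p_{\rm LB}=\frac{2\ell}{n+|n_1-n_2|}-q,\qquad p_{\rm UB}=\frac{2\ell}{n-|n_1-n_2|}-q.$$

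The two fractions equal $\ell/\max\{n_1,n_2\}$ and $\ell/\min\{n_1,n_2\}$, and the minimum in (4) lies between them. Together with (7), (12) and (13), this proves the theorem.

**Theorem 1.** *In model (2), fix $p,q\in[0,1]$ and $\eta>0$, and let $n\to\infty$ with $n_1/n_2\to c\in(0,\infty)$. The critical value $p^*$ in (4) satisfies $p_{\rm LB}\le p^*\le p_{\rm UB}$, with equality throughout when $n_1=n_2$. Almost surely, the following hold for every choice of Fiedler vectors.*

*(a) The algebraic connectivity satisfies*

$$\frac{\lambda_2(L)}n=\min\Big\{t,\ \frac{\lambda_2(L_1)+n_2t}{n},\ \frac{\lambda_2(L_2)+n_1t}{n}\Big\}+O\Big(\sqrt{\tfrac{\log n}{n}}\Big),$$

*and the minimum equals $t=p+q$ exactly when $p\le p^*$.*

*(b) Along those $n$ for which $p\le p^*-\eta$, with a suitable sign of $y$,*

$$\Big\|\sqrt{\tfrac{nn_1}{n_2}}\,y_1-\mathbf 1\Big\|_\infty\to0,\qquad \Big\|\sqrt{\tfrac{nn_2}{n_1}}\,y_2+\mathbf 1\Big\|_\infty\to0.$$

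*(c) Along those $n$ for which $p\ge p^*+\eta$, we have $\mathbf 1^Ty_1\to0$ and $\mathbf 1^Ty_2\to0$.*

For $p\ge p^*$, part (a) also gives the eigenvalue bounds of [1]:

$$\Big|\frac{\lambda_2(L)}n-\frac t2-\frac\ell n\Big|\le\frac{|n_1-n_2|\,t}{2n}+o(1).$$

The effect of the noise can now be read off. The derivation of (6) applies equally to the centered internal noise. The mean noise Laplacian on $V_i$ acts as $qn_iI$ on $\mathbf 1^\perp$. If $L_{S_i}$ is the Laplacian of $A_{S_i}$, it follows from (1) that $\lambda_2(L_i)=\lambda_2(L_{S_i})+qn_i+o(n)$. Thus, almost surely,

$$p^*=\min_i\frac{\lambda_2(L_{S_i})}{n_i}+o(1),$$

and the leading term does not depend on $q$. In the stochastic block model with fixed internal probabilities $p_1,p_2$, the same argument gives $\lambda_2(L_{S_i})=p_in_i+o(n)$. There $p^*\to\min\{p_1,p_2\}$ almost surely, for every $c$.

*Remark.* The vector limit in [1] comes with no specified norm. The maximum norm in (b) cannot be replaced by the Euclidean norm when the entries of $C$ have positive variance. On $V_1$ we have $Lu=\theta C\mathbf 1$. The entries of $C\mathbf 1$ are i.i.d., with variance of order $n$ and fourth central moment $O(n^2)$. By Chebyshev's inequality, with probability tending to one, $C\mathbf 1$ is at distance $\Omega(n)$ from all constant vectors. On that event $4n\|y-u\|\ge\|Lu-\lambda u\|=\Omega(\sqrt n)$, so $\sqrt n\,\|y-u\|$ does not tend to zero.

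## V. Performance Evaluation

Detectability is the fraction of nodes classified correctly. In [1], its behavior is inferred from the eigenvector limits and examined by simulation. Here we derive it from Theorem 1, under the same assumptions. Let $\{T,T^c\}$ be a partition that minimizes the K-means cost of the entries of $y$.

### A. Below the Threshold

In Case 1 the true partition has cost at most $\|y-u\|^2=o(1)$, and hence so does the optimal one. Each community therefore contains a node whose entry is within $o(n^{-1/2})$ of its centroid. By (12), all entries in that community are within $o(n^{-1/2})$ of the same centroid. The two values of $u$ differ by $\theta\ge2n^{-1/2}$, and an optimal partition assigns each node to a nearest centroid. So $\{T,T^c\}=\{V_1,V_2\}$ for all large $n$, almost surely.

### B. Above the Threshold

For a set $U$ of nodes, put $s(U)=\sum_{j\in U}y_j$ and $f(U)=|U|(n-|U|)/n$. The cost of $\{U,U^c\}$ is $1-s(U)^2/f(U)$, so $T$ maximizes $|s(U)|/\sqrt{f(U)}$. Call the maximum $\kappa$. Then $|s(U)|\le\kappa\sqrt{|U|}$ for every $U$, and singletons show that $\kappa\ge n^{-1/2}$.

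Let $M=|T\triangle V_1|$. In Case 2, (13) gives

$$\kappa\sqrt{f(T)}\le|s(V_1)|+|s(T\setminus V_1)|+|s(V_1\setminus T)|\le o(1)+\kappa\sqrt{2M}.$$

Hence $f(T)\le2M+o(n)$. Moving one node changes $f$ by at most 1, so $f(T)\ge n_1n_2/n-M$. It follows that

$$\frac Mn\ge\frac{n_1n_2}{3n^2}-o(1).$$

The same holds with $T^c$ in place of $T$. Thus the detectability is almost surely at most $1-c/(3(1+c)^2)+o(1)$. We do not claim that it falls to the level of random guessing.

## VI. Conclusion

For fixed edge probabilities and comparable community sizes, the transition found in [1] comes from a crossing of two eigenvalues of the mean Laplacian. Hoeffding's inequality and the eigenvalue equation give the algebraic connectivity and the Fiedler vector below the threshold. The central limit theorem and a sampling argument give the vanishing community sums above it. The crossing point is explicit, so the bounds on the critical value need no separate analysis.
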